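\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,parskip}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\M{\mathcal{M}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\def\whp{\widehat{\partial}}
\DeclareMathOperator{\Rge}{Rge}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\conv}{conv}
\def\bp{\textbf{Proof.} }
\def\ep{\hfill$\Box$}

\title{On the Composition Rule of Stationary Duality\\ for Composite Cardinality Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two functions are stationary duals when their limiting subdifferentials are inverse to each other. The $\ell_0$ norm is a stationary dual of itself, a fact that underlies a recent duality theory for composite cardinality optimization. We ask whether stationary duality, like Fenchel conjugacy, passes through a linear map: is $\min\{\|z\|_0 \mid B^\top z=q\}$ a stationary dual of $\|Bx\|_0$? We show that this holds exactly when the rows of $B$ form a direct sum of configurations of three kinds: those of rank at most three, those carried by independent concurrent lines, and the ten-point Desargues configuration. For any other matrix, no choice of weights repairs the rule, and neither does any other piecewise constant penalty built from finitely many subspaces. For graphs and for generic matrices, we settle the existence of a stationary dual among all lower semicontinuous functions. In particular, the $\ell_0$ edge penalty of a graph has one if and only if every cycle of length at least five lies in a block $K_5$. Finally, a dual function that also matches local minimizers exists exactly when all the summands have rank at most two.
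\end{abstract}

\section{Introduction}

The object of this paper is the composite cardinality function
\[
\varphi(x):=\Phi_\lambda(Bx-b),\qquad \Phi_\lambda(u):=\sum_{i:\,u_i\neq0}\lambda_i ,
\]
where $B\in\R^{r\times n}$, $b\in\R^r$, and $\lambda>0$ is a vector of weights. A zero row of $B$ only adds a constant to $\varphi$, so we assume that there is none. This function is the nonconvex term of the composite cardinality optimization problem
\begin{equation}\tag{P}\label{P}
\inf_{x\in\R^n}\ f(x)+g(Ax)+\varphi(x),
\end{equation}
in which $A$ is a matrix and $f,g$ are proper, lower semicontinuous (lsc) and convex.

Following Zhang, Xiu and Qi \cite{ZXQ25,ZXQ26}, we call a proper lsc function $\Psi$ a {\em stationary dual} of a function $h$ if
\[
q\in\partial h(x)\iff x\in\partial\Psi(q)\qquad\mbox{for all } x,q,
\]
where $\partial$ is the limiting subdifferential. They observed that $\Phi_\mu$ is a stationary dual of $\Phi_\lambda$ for every $\mu>0$. Using it in place of the Fenchel conjugate, they obtained the dual problem
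\begin{equation}\tag{D}\label{D}
\inf_{y,z}\ f^*(-A^\top y-B^\top z)+g^*(y)+\langle b,z\rangle+\Phi_\mu(z).
\end{equation}

This construction dualizes the outer function $\Phi_\lambda$ rather than the penalty $\varphi$ itself. In convex analysis the distinction is immaterial: for a finite convex $h$, the conjugate of $h(B\cdot{}-b)$ is $q\mapsto\inf\{\langle b,z\rangle+h^*(z)\mid B^\top z=q\}$, see \cite[Thm.~16.3]{R70}. The corresponding function here is
\[
R_\mu(q):=\inf\{\langle b,z\rangle+\Phi_\mu(z)\mid B^\top z=q\}.
\]
It appears when the $r$ variables $z$ in \eqref{D} are replaced by the $n$ variables $q=B^\top z$:
\begin{equation}\tag{RD}\label{RD}
\inf_{y,q}\ f^*(-A^\top y-q)+g^*(y)+R_\mu(q).
\end{equation}
We say that the {\em composition rule} holds if $R_\mu$ is a stationary dual of $\varphi$. In that case the stationarity systems of \eqref{P} and \eqref{RD} are equivalent for all $f$, $g$ and $A$. Our aim is to find all the data for which the rule holds.

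\subsection{Examples}

{\bf (E1) Analysis and synthesis sparsity} \cite{EMR07,NDEG13}. With unit weights and $b=0$, the function $\varphi(x)=\|Bx\|_0$ is the analysis sparsity of $x$, and $R_\one$ is the synthesis sparsity
\begin{equation}\label{rho}
\rho(q):=\inf\{\|z\|_0\mid B^\top z=q\}.
\end{equation}
The composition rule asserts that these two standard measures are dual to each other.

{\bf (E2) Edge denoising} \cite{FG18}. Let $D$ be the difference operator of a simple graph, so that $(Dx)_{ij}=x_i-x_j$ for each edge $ij$. The primal and the reduced dual problems are, up to a constant,
\[
\min_x\ \tfrac12\|x-a\|^2+\Phi_\lambda(Dx)\qquad\mbox{and}\qquad \min_q\ \tfrac12\|q-a\|^2+R_\mu(q).
\]
Their stationary points should be paired by $x+q=a$. Take the cycle $12345$, unit weights and $a=(0,2,-1,0,1)$. Then $x=(1,1,0,0,0)$ is a primal local minimizer, with residual $q=(-1,1,-1,0,1)$. The sparsest $z$ with $D^\top z=q$ uses the edges $23$ and $15$, which are exactly the edges where $x$ jumps. Hence $x\notin\partial R_\one(q)$ (see Lem.~\ref{lem-level}), and the rule fails. Surprisingly, it holds again if all five chords are added to the cycle.

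\subsection{Research questions and literature review}

Stationary duality was introduced in \cite{ZXQ25}, applied to support vector machines in \cite{ZXQsvm}, extended to \eqref{P} in \cite{ZXQ26}, and turned into an algorithm for \eqref{P} in \cite{ZXQalg}. These works use explicit stationary duals of separable functions.

Our first question is the {\bf validity of the composition rule}. The analysis and synthesis models agree for invertible matrices and are known to differ for redundant ones \cite{EMR07,NDEG13}. Those comparisons treat the two models as priors on the same variable, whereas we place them on dual variables.

The second question is the {\bf existence of any stationary dual} of $\varphi$. It asks whether a given set-valued map is a limiting subdifferential. Such integrability problems have been solved for convex functions \cite[Sect.~24]{R70}, for Clarke subdifferentials of Lipschitz functions \cite{BDQ20}, and for proximity operators \cite{GN18}. None of these results covers the inverse of $\partial\varphi$. Another duality for the $\ell_0$ norm is developed in \cite{CD19}, but it changes the bilinear coupling. We know of no earlier treatment of either question.

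Our proofs draw on incidence geometry. We use the Sylvester--Gallai theorem and Motzkin's theorem on ordinary planes \cite{M51}. The Desargues configuration is familiar in that subject as a spatial point set without three-point planes; see \cite{BM90} for a survey.

\subsection{Main contributions}

We regard the rows of $B$ as points of a projective space and split them into components, which are the indecomposable direct summands. Precise definitions are in Section~\ref{sec-conf}.

\begin{itemize}
\item[(i)] {\bf On the composition rule.} The rule holds for some $\mu$ if and only if $b\in\Rge B$ and every component has rank at most three, is a {\em book} (a set of points on independent concurrent lines), or is the Desargues configuration. Equal weights then work. The list does not grow if $R_\mu$ is replaced by an arbitrary function of cardinality type, see Thm.~\ref{thm-main}.

\item[(ii)] {\bf On arbitrary dual functions.} If $b\notin\Rge B$, then $\varphi$ has no stationary dual at all, see Lem.~\ref{lem-offset}. The same is true for almost every $B$ with $r>n\ge4$, and for every graph outside the list in (i), including all pixel grids of size at least $2\times3$. See Thms.~\ref{thm-graph} and \ref{thm-generic}.

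\item[(iii)] {\bf On local minimizers.} Problem \eqref{D} matches the local minimizers of \eqref{P} under Slater conditions \cite{ZXQ26}. A dual function of $q$ does so for all denoising problems if and only if $b\in\Rge B$ and every component has rank at most two, see Thm.~\ref{thm-local}.
\end{itemize}

\subsection{Organization}

Section~\ref{sec-pre} fixes the terminology. Section~\ref{sec-nec} reduces the composition rule to a condition on the rows of $B$, and Section~\ref{sec-class} finds all configurations that satisfy it. Section~\ref{sec-arb} deals with arbitrary dual functions and with local minimizers. Section~\ref{sec-con} concludes.

\section{Preliminaries}\label{sec-pre}

\subsection{Notation and subdifferentials}

We write $[m]:=\{1,\dots,m\}$, $\eps_i$ for the $i$th unit vector, and $\lev(h,t):=\{q\mid h(q)\le t\}$. The Fr\'echet subdifferential is $\whp$, and $N_S$ is the limiting normal cone to a set $S$ \cite{RW98}. We often use the fact that a real vector space is not a finite union of proper subspaces. In particular, a finite union of subspaces determines its maximal members.

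\begin{definition}
A proper function is of {\em cardinality type} if it takes finitely many values and each of its nonempty level sets is a finite union of linear subspaces.
\end{definition}

Weighted analysis, synthesis and group sparsity functions are all of this type.

\begin{lemma}\label{lem-level}
Let $h$ be proper and lsc with finitely many values, $q\in\dom h$, and $S:=\lev(h,h(q))$. Then $\partial h(q)=N_S(q)$. If $h$ is of cardinality type, this set is the union of $M^\perp$ over the maximal subspaces $M$ of $S$ that contain $q$.
\end{lemma}
\bp
Near $q$, the function $h$ equals $h(q)$ on $S$ and exceeds $h(q)$ by at least a fixed amount off $S$. This gives the first claim. For the second, only the subspaces $M\ni q$ come near $q$. The Fr\'echet normal cone at a nearby $q'\in S$ is $\bigcap_{M\ni q'}M^\perp$, and each $M\ni q$ has points arbitrarily close to $q$ that lie in no other maximal subspace.
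\ep

\subsection{Configurations and flats}\label{sec-conf}

A {\em configuration} $E$ is a finite set of one-dimensional subspaces, called {\em points}, that span a real vector space $V$. Its {\em rank} is $\dim V$. We identify a point with any vector spanning it. A {\em flat} is a subspace spanned by a subset of $E$. Every proper flat is an intersection of flats of codimension one. For $q\in V$, we set
\[
\M(q):=\{\mbox{inclusion-minimal flats containing } q\}.
\]
The {\em restriction} of $E$ to a flat $W$ consists of the points in $W$. For $e\in E$, the {\em contraction} $E/e$ consists of the images of the other points in $V/e$.

We call $E$ {\em decomposable} if $V=V_1\oplus V_2$ with $V_1,V_2\ne\{0\}$ and every point lies in $V_1$ or $V_2$. Every configuration is a direct sum of indecomposable {\em components}. A {\em circuit}, that is, a minimal dependent set of points, lies in a single component. See \cite{Ox11} for these facts.

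A simple graph $G$ gives the configuration $E(G):=\{\eps_i-\eps_j\mid ij\mbox{ is an edge}\}$. Its circuits, components and contractions correspond to the cycles, blocks and edge contractions of $G$. Its flats correspond to partitions of the vertices into connected parts. For example, $[12|345]$ denotes the flat of vectors whose entries sum to zero on each of the two parts.

\begin{definition}
A configuration is a {\em book} if $V$ has a basis $o,a_1,\dots,a_m$ such that the {\em pages} $P_i:=\spn\{o,a_i\}$ are flats and every point lies in a page. The vector $o$ need not belong to $E$. A configuration is {\em Desargues} if it is linearly isomorphic to $E(K_5)$.
\end{definition}

In projective language, flats of dimensions one, two and three are {\em $E$-points}, {\em $E$-lines} and {\em $E$-planes}. An $E$-plane is {\em ordinary}, with {\em base} $L$ and {\em apex} $p\notin L$, if all its $E$-points except $p$ lie on the $E$-line $L$.

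\begin{theorem}[Sylvester--Gallai; Motzkin \cite{M51}]\label{thm-SG}
Every configuration of rank three has an $E$-line with exactly two $E$-points. Every configuration of rank four has an ordinary plane.
\end{theorem}

\subsection{Inverting the primal subdifferential}\label{sec-inv}

The rows of $B$ form a configuration $E_B$ in $V:=\Rge B^\top$. Let $W(x)$ be the flat spanned by the rows $i$ with $(Bx-b)_i=0$. Near $x$, the set $\lev(\varphi,\varphi(x))$ coincides with $x+W(x)^\perp$. Hence $\partial\varphi(x)=W(x)$ by Lem.~\ref{lem-level}, and $\Psi$ is a stationary dual of $\varphi$ if and only if
\[
\partial\Psi(q)=T(q):=\{x\mid q\in W(x)\}\qquad\mbox{for all } q .
\]
The set $T(q)$ is nonempty exactly when $q\in V$. Since $\dom\partial\Psi$ is dense in $\dom\Psi$ \cite[Cor.~8.10]{RW98}, every stationary dual has domain $V$. Both $T(q)$ and $\partial\Psi(q)$ are invariant under translation by $V^\perp$, so we may assume $V=\R^n$ when convenient.

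If $b=Bx_0$, then $\Psi$ is a stationary dual of $\varphi$ if and only if $\Psi-\langle x_0,\cdot\rangle$ is a stationary dual of $\Phi_\lambda(B\,\cdot)$. If $b=0$, a flat $W$ is contained in $W(x)$ if and only if $x\in W^\perp$. Therefore
\begin{equation}\label{T}
T(q)=\bigcup_{W\in\M(q)}W^\perp\qquad(q\in V,\ b=0).
\end{equation}

\section{Necessary Conditions}\label{sec-nec}

\subsection{The vector $b$}

Let $\Omega:=\{x\in V\mid W(x)=V\}$. This set is finite, and $T(q)=\Omega+V^\perp$ whenever $q\in V$ lies in no proper flat. Each row belongs to a basis of $V$ consisting of rows, so each equation $(Bx-b)_i=0$ holds at some element of $\Omega$. Consequently,
\begin{equation}\label{Omega}
|\Omega|=1\ \Longrightarrow\ b\in\Rge B .
\end{equation}

\begin{lemma}\label{lem-offset}
If $\varphi$ has a stationary dual $\Psi$, then $b\in\Rge B$.
\end{lemma}
\bp
Assume $V=\R^n$, and take a closed ball $\mathcal N$ with center $q_0$ that misses all proper flats. Then $\partial\Psi\equiv\Omega$ on $\mathcal N$. For large $c$, the function $\Psi+c\|\cdot-q_0\|^2$ attains its minimum over $\mathcal N$ at an interior point $\bar q$. Put $\theta:=c\|\cdot-q_0\|^2+\|\cdot-\bar q\|^2$, so that $\bar q$ is the unique minimizer of $\Psi+\theta$ over $\mathcal N$.

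Let $q_v$ minimize $\Psi+\theta-\langle v,\cdot\rangle$ over $\mathcal N$. By compactness and lower semicontinuity, $q_v\to\bar q$ as $v\to0$. For small $v$, Fermat's rule gives
\[
v-\nabla\theta(q_v)\in\whp\Psi(q_v)\subseteq\Omega .
\]
The left side tends to $\bar x:=-\nabla\theta(\bar q)$. As $\Omega$ is finite, it equals $\bar x$ for small $v$, which means $q_v=\bar q+v/(2c+2)$. Thus $\bar x\in\whp\Psi(q)$ for all $q$ near $\bar q$. Each such $\whp\Psi(q)$ is a convex subset of $\Omega$, so it equals $\{\bar x\}$. Hence $\Omega=\partial\Psi(\bar q)=\{\bar x\}$, and \eqref{Omega} applies.
\ep

\subsection{The matrix $B$}

\begin{definition}
A configuration is {\em admissible} if there is a real function $\psi$ on its flats that is strictly increasing under inclusion and constant on $\M(q)$ for each $q\in V$. It is {\em balanced} if $\psi=\dim$ has this property.
\end{definition}

\begin{lemma}\label{lem-adm}
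Let $b=0$.

(i) If $\varphi$ has a stationary dual of cardinality type, then $E_B$ is admissible.

(ii) If $E_B$ is balanced, then the function $\rho$ in \eqref{rho} is a stationary dual of $\varphi$.
\end{lemma}
\bp
(i) Let $\Psi$ be such a dual, and put $\psi(W):=\max_W\Psi$. By Lem.~\ref{lem-level} and \eqref{T}, the members of $\M(q)$ are the maximal subspaces of $\lev(\Psi,\Psi(q))$ through $q$. Hence $\psi=\Psi(q)$ on $\M(q)$. Every flat $W$ belongs to $\M(q)$ for some $q$, so it is a maximal subspace of $\lev(\Psi,\psi(W))$. Therefore $\psi(W')>\psi(W)$ whenever $W'\supsetneq W$.

(ii) For $k=\rho(q)$, the set $\lev(\rho,k)$ is the union of the $k$-dimensional flats. Those through $q$ are the members of $\M(q)$ of least dimension, which by assumption are all the members. Now compare Lem.~\ref{lem-level} with \eqref{T}.
\ep

\begin{lemma}\label{lem-minor}
Let $e\in E$. Every $\bar q\in V/e$ has a preimage $q$ such that the flats of $E$ through $q$ are exactly the preimages of the flats of $E/e$ through $\bar q$. Restrictions and contractions of an admissible configuration are admissible.
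\end{lemma}
\bp
The preimages of $\bar q$ form an affine line, which meets each flat not containing $e$ at most once. Choose $q$ on this line outside all such flats. This proves the first claim, and it shows that $W/e\mapsto\psi(W)$ works for $E/e$. For the restriction to a flat $W\ni q$, the minimal flats through $q$ are the members of $\M(q)$ contained in $W$, so $\psi$ itself works.
\ep

\section{Characterization of the Composition Rule}\label{sec-class}

\subsection{Three balanced families}

\begin{lemma}\label{lem-suff}
Configurations of rank at most three, books, and the Desargues configuration are balanced. So are direct sums of balanced configurations.
\end{lemma}
\bp
If $q$ is zero or spans an $E$-point, then $\M(q)$ is a singleton. We consider the other vectors $q$.

{\bf Rank at most three.} Either $\M(q)$ consists of $E$-lines, or $\M(q)=\{V\}$.

{\bf Books.} Write $q=\beta o+\sum_{i\in I}\alpha_ia_i$ with all $\alpha_i\ne0$. If $I=\emptyset$, then $o\notin E$. A flat with at most one point from each page then misses $o$, so $\M(q)$ is the set of pages.

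Let $I\neq\emptyset$, and put $P_I:=\sum_{i\in I}P_i$. A flat $W\ni q$ contains a point $c_i\in P_i\setminus\R o$ for each $i\in I$. If $o\in W$, then $W\supseteq P_I\ni q$. If $o\notin W$, then $W$ has at most one point in each page, so $q\in\spn\{c_i\mid i\in I\}\subset P_I$. Hence either $\M(q)=\{P_I\}$ or all members of $\M(q)$ have dimension $|I|$.

{\bf Desargues.} The members of $\M(q)$ correspond to the partitions of $[5]$ into zero-sum parts that cannot be refined. Each zero entry of $q$ forms a part. The other parts have size at least two, so there are one or two of them. If some partition has two, the partition with one can be refined. Thus the number of parts is determined by $q$.

Finally, in a direct sum, $\M(q_1+q_2)$ consists of the flats $W_1\oplus W_2$ with $W_i\in\M(q_i)$.
\ep

\subsection{Admissible configurations of rank four}

In this subsection $E$ is admissible of rank four, and we work in projective three-space. The line through two points $a,b$ is written $ab$.

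\begin{lemma}\label{lem-pierce}
If an $E$-line $\ell$ is not contained in an $E$-plane $\pi$, then the point $\ell\cap\pi$ lies on an $E$-line contained in $\pi$.
\end{lemma}
\bp
Suppose that $q=\ell\cap\pi$ lies on no such line. Then $q\notin E$ and $\ell,\pi\in\M(q)$. Take an $E$-point $e\in\pi$, and let $\sigma$ be the $E$-plane spanned by $\ell$ and $e$. The line $\sigma\cap\pi=qe$ is not an $E$-line, so it has a point $q'$ lying on no $E$-line. Then $\sigma,\pi\in\M(q')$. We obtain $\psi(\ell)=\psi(\pi)=\psi(\sigma)$, which contradicts $\ell\subsetneq\sigma$.
\ep

\begin{lemma}\label{lem-three}
If $E$ is indecomposable and some $E$-plane has exactly three $E$-points, then $E$ is a book.
\end{lemma}
\bp
Send this plane to infinity, with its three points as the coordinate directions. The remaining points form a set $X\subset\R^3$. By Lem.~\ref{lem-pierce}, any two points of $X$ agree in some coordinate. No coordinate is constant on $X$, since otherwise all points of $E$ but one are coplanar and $E$ is decomposable.

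If every two points of $X$ differed in only one coordinate, $X$ would lie on a line parallel to an axis. So after permuting, translating and scaling the coordinates, $X$ contains $a=(1,0,0)$ and $b=(0,1,0)$. Take $c\in X$ with $c_3\ne0$. Comparison with $a$ and $b$ shows that $(c_1,c_2)$ is $(0,0)$ or $(1,1)$. Replacing $(x_1,x_2)$ by $(1-x_1,1-x_2)$ if necessary and scaling $x_3$, we may assume $c=(0,0,1)$.

The only vector with two or more nonzero coordinates that agrees somewhere with each of $a,b,c$ is $(1,1,1)$. If it is not in $X$, then $E$ is a book whose pages are the three axes. If it is in $X$, then $X=\{a,b,c,(1,1,1)\}$, and the plane $x_1+x_2+x_3=1$ has only the $E$-points $a,b,c$. The $E$-line $x_2=x_3=1$ meets this plane at $(-1,1,1)$, which is on none of $ab$, $ac$, $bc$. This contradicts Lem.~\ref{lem-pierce}.
\ep

\begin{lemma}\label{lem-mod}
Suppose that every $E$-plane has at least four $E$-points. If $L$ is the base of an ordinary plane, then every $E$-plane contains an $E$-point of $L$.
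\end{lemma}
\bp
Let $\pi_0$ be the ordinary plane and $p$ its apex. The $E$-lines in $\pi_0$ are $L$ and the lines joining $p$ to the $E$-points of $L$.

{\bf Step 1.} {\em An $E$-plane $\pi\ni p$ containing no $E$-point of $L$ is ordinary with apex $p$, and its base passes through $z:=\pi\cap L$.}

The line $\pi\cap\pi_0=pz$ meets the $E$-lines of $\pi_0$ only at $p$ and $z$. By Lem.~\ref{lem-pierce}, every $E$-line of $\pi$ that misses $p$ passes through $z$. Choose $E$-points $a,b\in\pi$ not collinear with $p$, so that $z\in M:=ab$. For any $E$-point $c\in\pi$ other than $p,a,b$, one of the lines $ca$, $cb$ misses $p$. That line contains $z$, and it equals $M$ because $z\notin E$. Hence $c\in M$.

{\bf Step 2.} {\em No such plane $\pi$ exists.}

Suppose it does, and let $M$ be its base. By Thm.~\ref{thm-SG} applied to $E/p$, there is an $E$-plane $\sigma$ whose $E$-points lie on two lines $\ell_1,\ell_2$ through $p$. As $\sigma$ has at least four $E$-points, we may assume that $\ell_1$ has at least three. Then $\sigma$ is not ordinary with apex $p$. Step 1, applied to the two ordinary planes $\pi_0$ and $\pi$, shows that $\sigma$ contains $E$-points $d\in L$ and $d'\in M$. The lines $pd$ and $pd'$ have only two $E$-points each, so both equal $\ell_2$, and $d=d'$. But $L\cap M=z$ is not an $E$-point.

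{\bf Step 3.} Let $\pi$ be any $E$-plane not containing $L$. By Lem.~\ref{lem-pierce}, the point $z:=\pi\cap L$ lies on an $E$-line $\ell\subset\pi$. If $\ell\subset\pi_0$, then $\ell$ joins $p$ to an $E$-point of $L$, which is $z$. Otherwise $\ell$ and $p$ span an $E$-plane that meets $L$ only at $z$, and $z\in E$ by Step 2.
\ep

\begin{proposition}\label{prop-four}
An indecomposable admissible configuration of rank four is a book or is Desargues.
\end{proposition}
\bp
By Lem.~\ref{lem-three}, we may assume that Lem.~\ref{lem-mod} applies. By Thm.~\ref{thm-SG}, there is an ordinary plane $\pi_0$ with base $L$ and apex $p$. Send $\pi_0$ to infinity, so that $p$ is the vertical direction and $L$ is the line of horizontal directions. Let $\Delta$ be the set of $E$-points on $L$. The points of $E$ outside $\pi_0$ form a set $X\subset\R^2\times\R$. Let $U\subset\R^2$ be its projection and $H\subset\R$ its set of heights. If $|H|=1$, then $E\setminus\{p\}$ is coplanar. If $|U|=1$, then $E$ lies on two skew lines. Since $E$ is indecomposable, $|U|,|H|\ge2$. We normalize $\min H=-1$ and $\max H=1$.

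{\bf Step 1.} {\em The set $U$ is not collinear.}

Otherwise $X$ and $p$ lie in a vertical plane. Take $d\in\Delta$ outside that plane, and take $a,b\in X$ that differ both in projection and in height. The plane spanned by $a,b,d$ is ordinary with base $ab$. By Lem.~\ref{lem-mod}, $\pi_0$ contains an $E$-point of $ab$. This is impossible, since $ab$ is neither vertical nor horizontal.

{\bf Step 2.} {\em If $u$ is a vertex of $\conv U$, then every nonvertical $E$-plane meets the vertical line over $u$ at a point of $X$. In particular, $\{u\}\times H\subseteq X$.}

Applying Lem.~\ref{lem-mod} to $L$ and to vertical planes, we see that
\begin{equation}\label{dir}
\mbox{every direction determined by two points of $U$ belongs to $\Delta$.}
\end{equation}
Let $d\in\Delta$ be the direction determined by the two vertices adjacent to $u$. The line through $u$ in direction $d$ contains no other point of $U$. The vertical plane over it is therefore ordinary, with apex $d$ and with the vertical line over $u$ as its base. Lem.~\ref{lem-mod} for this base gives the first assertion. The second follows by taking horizontal planes.

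{\bf Step 3.} {\em Fix three vertices $u_1,u_2,u_3$ of $\conv U$. A point $(u,h)\in X$ with $u\notin\{u_1,u_2,u_3\}$ has $h=0$, and $u$ is the midpoint of two of the $u_i$.}

Write $u=\sum\alpha_iu_i$ with $\sum\alpha_i=1$. We may assume $\alpha_1\alpha_2\ne0$. For $h_2,h_3\in\{-1,1\}$, the $E$-plane through $(u,h)$, $(u_2,h_2)$, $(u_3,h_3)$ has height $(h-\alpha_2h_2-\alpha_3h_3)/\alpha_1$ over $u_1$. By Step 2, this height is in $[-1,1]$. Choosing the signs suitably, and then exchanging the indices $1$ and $2$, we get
\[
|h|+|\alpha_2|+|\alpha_3|\le|\alpha_1|\qquad\mbox{and}\qquad |h|+|\alpha_1|+|\alpha_3|\le|\alpha_2| .
\]
Hence $h=\alpha_3=0$ and $\alpha_1=\alpha_2=1/2$.

{\bf Step 4.} Let $d_{ij}\in\Delta$ be the direction of $u_iu_j$, and let $h'$ be the second largest element of $H$. Consider the plane $\pi$ through $a_1=(u_1,1)$, $a_2=(u_2,1)$ and $a_3=(u_3,h')$. If a midpoint occurs in Step 3, then $h'\ge0$, and $\pi$ has positive height over every midpoint. So in all cases the $E$-points of $\pi$ are $a_1,a_2,a_3,d_{12}$, and its $E$-lines are $a_1a_2$, $a_1a_3$, $a_2a_3$, $a_3d_{12}$. By Lem.~\ref{lem-pierce}, each line $pd$ with $d\in\Delta$ meets one of these four lines. Therefore $\Delta=\{d_{12},d_{13},d_{23}\}$.

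No median of a triangle is parallel to a side, so \eqref{dir} now excludes midpoints. Thus $X=\{u_1,u_2,u_3\}\times H$. If $H$ had three distinct elements $h_i$, the plane through the points $(u_i,h_i)$ would miss $\Delta$, contrary to Lem.~\ref{lem-mod}. Hence $E$ consists of the six vertices of a triangular prism and its four edge directions. The same description holds for $E(K_5)$ in the affine chart $q_1+q_2+q_3=1$, where the vertices are $\eps_i-\eps_j$ with $i\le3<j$. All triangular prisms are affinely equivalent, so $E$ is Desargues.
\ep

\subsection{Admissible configurations of higher rank}

We first show that the Desargues configuration does not start an infinite family.

\begin{lemma}\label{lem-five}
If $E$ is admissible and $E/e$ is Desargues for some $e\in E$, then $E$ is decomposable.
\end{lemma}
\bp
Identify a complement of $e$ with the span of $E(K_5)$. The points other than $e$ are then $\eps_i-\eps_j+ye$ with $y\in Y_{ij}$, for nonempty sets $Y_{ij}=-Y_{ji}\subset\R$. Call the pair $ij$ {\em heavy} if $|Y_{ij}|\ge2$.

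For a four-element set $J\subset[5]$, let $E_J$ be the restriction of $E$ to the flat spanned by $e$ and the vectors $\eps_i-\eps_j$, $i,j\in J$. It is admissible of rank four, and $E_J/e=E(K_4)$. Every contraction of a book of rank four is covered by two lines, while $E(K_4)$ is not. By Prop.~\ref{prop-four}, two cases remain.

{\bf Case 1.} $E_J$ is decomposable. Since $E(K_4)$ is indecomposable, the summand containing $e$ is $e$ itself. So there are numbers $y_i$ with $Y_{ij}=\{y_i-y_j\}$ for $i,j\in J$.

{\bf Case 2.} $E_J$ is Desargues. In $E(K_5)$, each point is on exactly three lines with three points, and its other lines have two. In the contraction, these three lines become noncollinear points, any two of which lie on a three-point line. Hence the heavy pairs in $J$ form a star with three edges, and $|Y_{ij}|=2$ for each of them.

Suppose that some pair is heavy. We may assume that $15,25,35$ are heavy. Considering the sets $J\supset\{4,5\}$, we find that the heavy pairs are exactly $15,25,35,45$. Case 1 holds for $J=[4]$, so after a change of complement $Y_{ij}=\{0\}$ for $i,j\le4$.

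For $i,j\le 4$, the plane spanned by $e$, $\eps_i-\eps_5$, $\eps_j-\eps_5$ is a six-point plane of a Desargues configuration, hence a copy of $E(K_4)$. In it, $\eps_i-\eps_j$ lies on two three-point lines, which forces $Y_{i5}=Y_{j5}$. Write $\{y,y'\}$ for this common set. Then $E$ consists of the differences of $\eps_1,\dots,\eps_4,\ \eps_5-ye,\ \eps_5-y'e$, so $E\cong E(K_6)$. However, in $E(K_6)$,
\begin{align*}
[123|456],\ [14|25|36]&\in\M\big((1,2,-3,-1,-2,3)\big),\\
[123|456],\ [1245|36]&\in\M\big((4,-1,-3,-1,-2,3)\big).
\end{align*}
Since $[14|25|36]\subsetneq[1245|36]$, this contradicts admissibility.

Thus $Y_{ij}=\{y_{ij}\}$ for all pairs, and Case 1 holds for every $J$. It gives $y_{ij}=y_{i5}-y_{j5}$ for $i,j\le4$. All points other than $e$ therefore lie in a complement of $e$.
\ep

The next lemma does not need admissibility. It belongs to the known theory of matroids without large circuits (cf.\ \cite{Maia02}), and we include a proof for completeness. A vector is a {\em full combination} of a set if it is a linear combination of that set with all coefficients nonzero.

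\begin{lemma}\label{lem-small}
Let $E$ be indecomposable.

(i) For each flat $W\ne\{0\},V$ there are a set $Q$ of at least two points outside $W$ and a nonzero $z\in W$ that is a full combination of $Q$, with the following property. If $z$ is a full combination of an independent set $J$ of points in $W$, then $Q\cup J$ is a circuit.

(ii) If the rank is at least three, some circuit has at least four points.

(iii) If the rank is at least four and no circuit has more than four points, then $E$ is a book.
\end{lemma}
\bp
(i) By indecomposability, the span of the points outside $W$ meets $W$ nontrivially. Let $Q$ be a minimal set of such points whose span does so. Then $Q$ is independent, $|Q|\ge2$, and every nonzero vector of $W\cap\spn Q$ is a full combination of $Q$. Hence this intersection is a line $\R z$. The set $Q\cup J$ has only one linear dependence up to scaling, and it involves all its points.

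(ii) There is a circuit, and it has at least three points. If it has exactly three, apply (i) to its span. The vector $z$ is a full combination of two of the three points, which gives a larger circuit.

(iii) Take a circuit $c_1+c_2+c_3+c_4=0$, apply (i) to its span, and write $z=\sum\gamma_ic_i$. For each $j$, the expression $z=\sum_{i\ne j}(\gamma_i-\gamma_j)c_i$ has at most two nonzero terms. So the $\gamma_i$ take two values twice each. After relabeling and scaling, $z=c_1+c_2=-c_3-c_4$, and $|Q|=2$. Thus, with $o:=z$ and $m=3$, there are points $a_i,b_i$ such that
\[
a_i+b_i=o\quad(i\in[m]),\qquad o,a_1,\dots,a_m\ \mbox{are independent}.
\]
Take such a system with $m\ge3$ maximal, and let $W$ be its span.

Consider a nonzero $w=\beta o+\sum_{i\in I}\alpha_ia_i$ with all $\alpha_i\neq0$. We claim that $w$ is a full combination of at least $\min\{|I|+2,4\}$ independent points in $W$. Substituting $a_i=o-b_i$ changes $\beta$ to $\beta+\alpha_i$. If $I\neq[m]$, we can thereby make $\beta\ne0$, and then substitute $o=a_j+b_j$ with $j\notin I$. This uses $|I|+2$ points. If $I=[m]$, the numbers $\beta$, $\beta+\alpha_2$, $\beta+\alpha_3$, $\beta+\alpha_2+\alpha_3$ take at least three values. So we can make $\beta\notin\{0,-\alpha_1\}$, and then substitute $o=a_1+b_1$. This uses $m+1\ge4$ points, and the claim is proved.

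A point of $E$ in $W$ with $|I|\ge2$ would lie in a circuit of size at least five. Hence the restriction to $W$ is a book. If $W\ne V$, apply (i) to $W$. The claim forces $I=\emptyset$ for the resulting vector, and $|Q|=2$. Then $Q$ gives a further pair $a_{m+1},b_{m+1}$, contrary to maximality.
\ep

\begin{proposition}\label{prop-high}
An indecomposable admissible configuration of rank at least five is a book.
\end{proposition}
\bp
A configuration of rank four with a five-point circuit is indecomposable. It is not a book, since among five points on three pages some four are coplanar. If it is admissible, it is therefore Desargues by Prop.~\ref{prop-four}.

Suppose that $E$ has a circuit of size $k\ge6$. Restrict to its span and contract $k-6$ of its points. The result is admissible of rank five and has a six-point circuit, so it is indecomposable. Contracting one more point of the circuit gives a Desargues configuration. This contradicts Lem.~\ref{lem-five}.

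Suppose that $E$ has a five-point circuit. Identify the restriction to its span with $E(K_5)$, and take $z$ from Lem.~\ref{lem-small}(i). Order the coordinates so that $z_1\ge\dots\ge z_5$. They sum to zero and do not all vanish, so every coefficient in
\[
z=\sum_{k=1}^4(z_1+\dots+z_k)(\eps_k-\eps_{k+1})
\]
is positive. This produces a circuit of size at least six, which we have excluded. Now Lem.~\ref{lem-small}(iii) applies.
\ep

\subsection{The main theorem}

\begin{theorem}\label{thm-main}
For $\varphi=\Phi_\lambda(B\cdot{}-b)$, the following statements are equivalent.
\begin{itemize}
\item[(i)] $R_\mu$ is a stationary dual of $\varphi$ whenever $\mu_1=\dots=\mu_r>0$.
\item[(ii)] $R_\mu$ is a stationary dual of $\varphi$ for some $\mu>0$.
\item[(iii)] Some stationary dual of $\varphi$ is the sum of a linear function and a function of cardinality type.
\item[(iv)] $b\in\Rge B$, and every component of $E_B$ has rank at most three, is a book, or is Desargues.
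\end{itemize}
\end{theorem}
\bp
If $b=Bx_0$, then
\begin{equation}\label{Rmu}
R_\mu(q)=\langle x_0,q\rangle+\inf\{\Phi_\mu(z)\mid B^\top z=q\}.
\end{equation}
The level sets of the last term are unions of flats, so it is of cardinality type. Together with Lem.~\ref{lem-offset}, this proves (ii)$\Rightarrow$(iii). The implication (i)$\Rightarrow$(ii) is trivial, and (iv)$\Rightarrow$(i) follows from \eqref{Rmu} and Lems.~\ref{lem-suff} and \ref{lem-adm}(ii).

Assume (iii), with the dual $\langle x_1,\cdot\rangle+\Psi_0$. By Lem.~\ref{lem-offset}, $b=Bx_0$ for some $x_0$. Since $0\in\partial\Psi_0(q)$ for every $q\in V$, we have $W(x_1)=V$. Hence $x_1-x_0\in V^\perp$ and $b=Bx_1$. So $\Psi_0$ is a stationary dual of $\Phi_\lambda(B\,\cdot)$. By Lems.~\ref{lem-adm}(i) and \ref{lem-minor}, every component of $E_B$ is admissible. Props.~\ref{prop-four} and \ref{prop-high} give (iv).
\ep

\begin{remark}
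Let $b\in\Rge B$. By Lem.~\ref{lem-level} and \eqref{Rmu}, the inclusion $\partial R_\mu(q)\subseteq T(q)$ always holds. Thus \eqref{RD} can lose stationary points of \eqref{P}, as in (E2), but it creates no false ones. For equal weights, the loss occurs only at those $q$ whose minimal flats have different dimensions. Problem \eqref{D} avoids it by retaining representations $B^\top z=q$ that are not the sparsest, so there is no conflict with \cite{ZXQ26}.
\end{remark}

\section{Arbitrary Dual Functions}\label{sec-arb}

We now drop all structural assumptions on the dual function.

\subsection{A local obstruction}

We call $q\in V$ a {\em simple crossing} if there are a flat $\ell\ni q$ of codimension two and a flat $\pi\in\M(q)$ of codimension one such that every other flat of codimension one through $q$ contains $\ell$. By Lem.~\ref{lem-minor}, a configuration has a simple crossing whenever one of its contractions does.

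\begin{lemma}\label{lem-cross}
If $E_B$ has a simple crossing, then $\varphi$ has no stationary dual.
\end{lemma}
\bp
Let $\Psi$ be a stationary dual. By Lem.~\ref{lem-offset} and Section~\ref{sec-inv}, we may assume that $b=0$ and $V=\R^n$. Then $\Psi$ is finite and $\partial\Psi$ is given by \eqref{T}.

The flats of codimension one cut $\R^n$ into finitely many relatively open convex cells. Let $q',q''$ be distinct points of one cell. By the approximate mean value theorem \cite[Thm.~3.49]{Mor06}, there are points $q^k$ converging to a point of $[q',q'']$ and vectors $x^k\in\whp\Psi(q^k)$ with
\[
\liminf_k\,\langle x^k,q''-q'\rangle\ge\Psi(q'')-\Psi(q').
\]
For large $k$, every flat through $q^k$ contains the limit point, and hence the whole cell. By \eqref{T}, the left side is zero. By symmetry, $\Psi$ is constant on each cell, so Lem.~\ref{lem-level} applies to it.

Let $q$ be the simple crossing and $S:=\lev(\Psi,\Psi(q))$. Then $N_S(q')=T(q')$ for all $q'\in S$ near $q$. Choose coordinates $(u,h,w)\in\R^2\times\R\times\R^{n-3}$ centered at $q$, with $\ell=\{u=0\}$ and $\pi=\{h=0\}$, and use dual coordinates for normal vectors. The other flats of codimension one through $q$ are $\sigma_j=\{u\in\Lambda_j\}$, for at least two lines $\Lambda_j\subset\R^2$. Near $q$, the closed set $S$ is a union of cells cut out by $\pi$ and the $\sigma_j$. For small nonzero $h$ and small nonzero $u\in\Lambda_j$, the definition of a simple crossing gives
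\[
T(0,h,0)=\ell^\perp,\qquad T(u,0,0)=\pi^\perp\cup\sigma_j^\perp,\qquad T(0,0,0)=\pi^\perp\cup\ell^\perp .
\]
We use these three identities in turn, always near $q$.

Suppose that $S$ has a point with $u\ne0$ and $h\neq0$. Then near $(0,h,0)$ we have $S=C\times\R^{n-2}$, where $C\ne\{0\}$ is a closed union of cells of the lines $\Lambda_j$. The Fr\'echet normals to $C$ at the origin lie in a half-plane, and those at other points lie in $\bigcup_j\Lambda_j^\perp$. So $N_C(0)\ne\R^2$, contrary to the first identity. Hence $S\subseteq\pi\cup\ell$.

Suppose that $S$ has a point with $u\neq0$. Being a closed union of cells, it then has a point $(u,0,0)$ with $0\ne u\in\Lambda_j$ for some $j$. Near that point $S\subseteq\pi$, so its normal cone is invariant under translation by $\pi^\perp$. This contradicts the second identity.

Hence $S\subseteq\ell$, and $N_S(q)$ is invariant under translation by $\ell^\perp$. As $\pi^\perp\not\subseteq\ell^\perp$, this contradicts the third identity.
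\ep

\subsection{Illustration: graphs and generic matrices}

\begin{theorem}\label{thm-graph}
Let $D$ be the difference operator of a simple graph $G$. Then $\Phi_\lambda(D\,\cdot)$ has a stationary dual if and only if every cycle of length at least five lies in a block isomorphic to $K_5$.
\end{theorem}
\bp
``$\Leftarrow$'' By Lem.~\ref{lem-small}(iii), each block other than $K_5$ has rank at most three or is a book. Apply Thm.~\ref{thm-main}.

``$\Rightarrow$'' Suppose that the condition fails, and let $C$ be a longest offending cycle. Then $C$ is a longest cycle of $G$. Contract edges so that every vertex outside $C$ is merged into a vertex of $C$ or becomes isolated, and discard the isolated vertices. If $C$ has more than six edges, contract it to length six. If the resulting graph has six vertices and is not complete, contract an edge of the cycle that is disjoint from some nonadjacent pair. We end in one of three cases.

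{\bf Case 1.} The graph is $K_5$, and $C$ has length five. Represent each edge of $K_5$ by an edge of $G$, using the edges of $C$ where possible. Any two adjacent edges of $K_5$ lie on a common five-cycle. Their representatives must share an endpoint, or this cycle would lift to a longer cycle of $G$. So $G$ induces $K_5$ on the vertices of $C$. The block of $C$ has a further vertex, and hence a path of length at least two that joins two vertices of $C$ and is otherwise disjoint from $C$. Closing this path through all five vertices gives a cycle longer than $C$. This case cannot occur.

{\bf Case 2.} The graph has five vertices and is not complete. Label the cycle $12345$ so that $35$ is not an edge, and take $q=(-1,1,-1,0,1)$. The flats of codimension one through $q$ are $\pi=[12|345]$ and coarsenings of $\ell=[23|15|4]$. Since $35$ is not an edge, $\pi\in\M(q)$.

{\bf Case 3.} The graph is $K_6$. Take $q=(1,2,-3,-1,-2,3)$. The flats of codimension one through $q$ are $\pi=[123|456]\in\M(q)$ and coarsenings of $\ell=[14|25|36]$.

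In Cases 2 and 3, $q$ is a simple crossing. Hence $E(G)$ has one, and Lem.~\ref{lem-cross} applies.
\ep

\begin{theorem}\label{thm-generic}
Let $r>n\ge4$. For Lebesgue almost every $B\in\R^{r\times n}$, the function $\Phi_\lambda(B\cdot{}-b)$ has no stationary dual, whatever $b$ and $\lambda$ are.
\end{theorem}
\bp
We find a simple crossing. By contracting $n-4$ rows and using Fubini's theorem, we may assume $n=4$ and $r\ge5$. For almost every $B$, the first five rows form a circuit, which we scale to $e_1+\dots+e_5=0$. The representations of $q:=e_1+e_2$ by these rows have coefficients $(1+s,1+s,s,s,s)$. So a set of at most three of them has $q$ in its span only if it contains $\{e_1,e_2\}$ or $\{e_3,e_4,e_5\}$. This property persists if each further row avoids the finitely many proper subspaces spanned by $q$ and at most two earlier rows. Then $q$ is a simple crossing, with $\ell=\spn\{e_1,e_2\}$ and $\pi=\spn\{e_3,e_4,e_5\}$.
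\ep

By Thm.~\ref{thm-main}, neither $r>n$ nor $n\ge4$ can be relaxed.

\subsection{Correspondence of local minimizers}

Here local minimizers are required to have finite objective value.

\begin{theorem}\label{thm-local}
The following statements are equivalent.
\begin{itemize}
\item[(i)] There is a function $\Psi:\R^n\to(-\infty,\infty]$ such that, for all $a,x\in\R^n$, the point $x$ is a local minimizer of $\frac12\|\cdot-a\|^2+\varphi$ if and only if $a-x$ is a local minimizer of $\frac12\|\cdot-a\|^2+\Psi$.
\item[(ii)] $b\in\Rge B$, and every component of $E_B$ has rank at most two.
\end{itemize}
In this case one can take $\Psi=R_\one$.
\end{theorem}
\bp
Near $x$, the function $\varphi$ is constant on $x+W(x)^\perp$ and jumps up elsewhere. So $x$ is a primal local minimizer if and only if $q:=a-x\in W(x)$. Statement (i) therefore reads
\begin{equation}\label{loc}
x\in T(q)\iff q\ \mbox{is a local minimizer of}\ \tfrac12\|\cdot-q\|^2-\langle x,\cdot\rangle+\Psi .
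\end{equation}

(i)$\Rightarrow$(ii). For fixed $q$, the vectors $x$ satisfying the right side of \eqref{loc} form a convex set. Thus every $T(q)$ is convex. In particular $|\Omega|=1$, and $b\in\Rge B$ by \eqref{Omega}. By \eqref{T}, every $\M(q)$ is a singleton. The intersection of two flats is then covered by the flats it contains, so it is itself a flat. This property passes to restrictions and contractions.

Suppose that a component has rank at least three. By Lem.~\ref{lem-small}(ii), restriction and contraction give a configuration of rank three that has four points in general position and in which any two $E$-lines meet at an $E$-point. This is classically impossible over $\R$. Indeed, take the four points to be the two coordinate directions, $(0,0)$ and $(1,1)$. Then the diagonal direction is an $E$-point, and from $(k,0)$ we construct $(k+1,1)$ and $(k+1,0)$. So the configuration would be infinite.

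(ii)$\Rightarrow$(i). Let $b=Bx_0$ and $\Psi=R_\one=\langle x_0,\cdot\rangle+\rho$. If $q\notin V$, both sides of \eqref{loc} fail. If $q\in V$, then $\M(q)$ is a singleton $\{W\}$, because this is so in each component. Near $q$, the function $\rho$ is constant on $W$ and jumps up elsewhere. Hence both sides of \eqref{loc} say that $x-x_0\in W^\perp$.
\ep

\section{Conclusion}\label{sec-con}

We have determined when stationary duality for the weighted $\ell_0$ function passes through an affine map. The composition rule holds exactly for consistent systems $Bx=b$ whose rows are direct sums of configurations of rank at most three, books and Desargues configurations. Local minimizers are matched exactly when the summands have rank at most two. For image grids and generic redundant operators in dimension at least four, the composite penalty has no stationary dual at all. This explains why the dual problem \eqref{D} is posed in terms of the multiplier $z$ and not of $B^\top z$.

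Two questions remain open. We have not decided whether some matrix outside the list of Thm.~\ref{thm-main} admits a stationary dual that is not of cardinality type; by Lem.~\ref{lem-cross}, its rows could have no simple crossing. We have also not treated the Heaviside loss, for which flats would be replaced by cones.

\end{document}
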